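# On the boundary between easy and hard uncapacitated multi-plant lot-sizing problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A company with several plants must decide jointly when to produce, where to store and when to ship. The uncapacitated version of this problem is known to be NP-hard when the number of plants or of items is unbounded. We show that it is already NP-hard with one item and two plants, even if the holding costs are the only costs that vary over time. We then classify the problem, for any fixed number of items, by the network of allowed transfers. It is strongly polynomial on acyclic networks with components of bounded size, weakly NP-hard with an FPTAS when the components are bounded but a directed cycle is present, and strongly NP-hard otherwise. The convex hull of solutions has a compact extended formulation exactly in the first case. Finally, stationary holding costs make the problem polynomial for every fixed number $k$ of plants. Under the Exponential Time Hypothesis, the best possible degree of that polynomial for a single item is $2^{k+O(\log k)}$.

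## 1 Introduction

Transfers between plants let one production run serve several locations, and let stock wait where storage is cheap. The uncapacitated multi-plant lot-sizing problem with fixed transfer costs is the basic deterministic model of these decisions. Cunha, Kramer and Melo (2020) showed that it is NP-hard with one item and many plants, where it contains facility location, and with two plants and many items, where it contains joint replenishment. Neither reduction applies to a few plants and a few items. This paper settles that case and determines which transfer networks make the problem hard.

Experience with other uncapacitated models suggests that this case should be easy. The single-plant problem is polynomial (Wagner & Whitin, 1958), and its convex hull is known (Barany, Van Roy & Wolsey, 1984). Serial systems with demand at the last level are also polynomial (Zangwill, 1969; Melo & Wolsey, 2010). Serial systems with intermediate demands are NP-hard, but polynomial for any fixed number of levels (Ahmed, He, Li & Nemhauser, 2016; Zhao & Zhang, 2020). Zhao and Zhang also give a tight compact formulation in that case. Lot-sizing with one-way substitution is polynomial for a fixed number of products (Hsu, Li & Xiao, 2005). The hardness results of Ahmed et al. for a fixed number of levels rely on capacities or on prescribed supplies at several levels.

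Transfers in both directions have also been studied. Lee and Luss (1987) gave dynamic programs for capacity expansion with conversions between facility types. Herer and Tzur (2001) gave a polynomial algorithm for two locations with stationary costs. For many locations with a common holding cost, Herer and Tzur (2003) proved NP-hardness and gave an exponential algorithm. To our knowledge, the complexity of the general single-item problem was unknown for every fixed number $k\ge2$ of plants.

Our main contribution is the following classification, valid for any fixed number of items.

| Transfer networks | General costs | Compact convex hull formulation | Stationary holding costs |
|---|---|---|---|
| Bounded components, all acyclic | strongly polynomial | yes | strongly polynomial |
| Bounded components, some directed cycle | weakly NP-hard, FPTAS | no | strongly polynomial |
| Unbounded components | strongly NP-hard | no | strongly NP-hard |

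The second row includes one item and two plants. Thus adding one plant to the Wagner–Whitin model makes it NP-hard, without any capacity, inventory bound or prescribed supply. The lower bounds on formulations are unconditional. For stationary holding costs and one item, we also determine the optimal exponent of the running time on each network with $k$ plants up to a factor $O(k)$, assuming the Exponential Time Hypothesis (ETH).

Section 2 defines the problem and states the classification. Section 3 treats one item and two plants, and Section 4 treats large networks. Section 5 gives the algorithms and the compact formulation. Section 6 proves the lower bound for stationary holding costs, and Section 7 concludes.

## 2 The uncapacitated multi-plant lot-sizing problem on a transfer network

There are $NI$ items, a set $P$ of $k$ plants, and periods $1,\dots,T$. The *transfer network* is a loopless digraph $G=(P,E)$ whose arcs are the allowed transfers. The model of Cunha et al. (2020) has a complete network, in which arcs can be removed by making them expensive.

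At plant $p$ in period $t$, item $i$ has demand $d^{ip}_t$, setup cost $f^{ip}_t$, unit production cost $c^{ip}_t$ and unit holding cost $h^{ip}_t$. Shipping along $(p,q)\in E$ costs $r^{ipq}_t$ per unit, plus a fixed cost $F^{pq}_t$ shared by all items. All data are nonnegative integers. A cost is *stationary* if it does not depend on $t$. We omit the index $i$ when there is one item.

Let $x$, $s$ and $w$ denote the amounts produced, stored and transferred, and let $y$ and $Y$ be the production and transfer setups. With $M$ at least the total demand, the problem is

$$\min\ \sum_{i,p,t}\left(c^{ip}_tx^{ip}_t+f^{ip}_ty^{ip}_t+h^{ip}_ts^{ip}_t\right)+\sum_{(p,q)\in E}\sum_t\Big(F^{pq}_tY^{pq}_t+\sum_i r^{ipq}_tw^{ipq}_t\Big) \tag{1}$$

subject to, for all indices,

$$s^{ip}_{t-1}+x^{ip}_t+\sum_{q:(q,p)\in E}w^{iqp}_t=s^{ip}_t+d^{ip}_t+\sum_{q:(p,q)\in E}w^{ipq}_t, \tag{2}$$

$$x^{ip}_t\le My^{ip}_t,\qquad w^{ipq}_t\le MY^{pq}_t, \tag{3}$$

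$$s^{ip}_0=s^{ip}_T=0,\qquad x,s,w\ge0,\qquad y,Y\text{ binary}. \tag{4}$$

Denote the feasible set by $X$. The problem decomposes over the weakly connected components of $G$, which we simply call components.

For each item, (2) describes a flow in a *time-expanded network* with a root $o$ and nodes $(p,t)$. It has three kinds of arcs:

- production arcs $o\to(p,t)$, of length $c^{ip}_t$;
- storage arcs $(p,t)\to(p,t+1)$, of length $h^{ip}_t$;
- transfer arcs $(p,t)\to(q,t)$, of length $r^{ipq}_t$.

A *plan* $(y,Y)$ opens some production and transfer arcs. Storage arcs are always open. A *route* is a simple directed path starting at $o$. The *price* $\lambda^{ip}_t$ is the length of a shortest open route to $(p,t)$ for item $i$, or $\infty$ if there is none. By flow decomposition, the cheapest solution with a given plan sends each demand along a shortest open route. Hence, with $0\cdot\infty=0$, the cost of the plan is

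$$\sum f^{ip}_ty^{ip}_t+\sum F^{pq}_tY^{pq}_t+\sum d^{ip}_t\lambda^{ip}_t. \tag{5}$$

Opening an arc with zero fixed cost never increases (5). In all reductions we therefore assume that such arcs are open.

The *extension complexity* of a polytope is the least number of facets of a polytope of which it is a linear image. It does not increase on passing to a face or to a linear image. A class of networks has *compact formulations* if the extension complexity of $\operatorname{conv}X$ is bounded by a polynomial in $k$ and $T$, for all its networks and all demands.

A class has *bounded components* if some constant bounds the number of plants in every component of every member. For other classes we make the usual effectivity assumption: a member with a component of at least $\nu$ plants can be generated in time polynomial in $\nu$.

**Theorem 1.** *Fix $NI\ge1$ and a class $\mathcal G$ of transfer networks.*

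*(a) If $\mathcal G$ has bounded components and no member has a directed cycle, the problem on $\mathcal G$ is solvable in strongly polynomial time and has compact formulations.*

*(b) If $\mathcal G$ has bounded components and some member has a directed cycle, the problem is NP-hard and has no compact formulations. It has a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS). It is solvable in strongly polynomial time if the holding costs are stationary or the fixed transfer costs are zero.*

*(c) Otherwise, the problem is strongly NP-hard, even with zero holding costs and zero fixed transfer costs, and has no compact formulations.*

Part (a) follows from Theorems 8 and 10. Part (b) follows from Corollary 3 and Theorems 8 and 9. Part (c) is Theorem 6. It suffices to prove the negative statements for one item, since the other items can be given zero demand.

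## 3 NP-hardness of the single-item two-plant problem

In this section we reduce from the NP-complete subset sum problem (Garey & Johnson, 1979). Given positive integers $a_1\ge\dots\ge a_n$ with sum $A$, and a target $1\le b\le A$, it asks whether some subset has sum $b$.

In the reduction, a single lot is shipped back and forth between the plants $n$ times. Making the $j$th trip early lets the lot serve an extra demand proportional to $a_j$, but raises its unit cost by $a_j$. The total cost then depends quadratically on the sum of the chosen numbers. A similar quadratic identity is used for scheduling with rejection (Engels et al., 2003). Here the costs themselves must force the lot to make every trip.

**Theorem 2.** *The single-item problem with two plants and transfers in both directions is NP-hard, even if all costs other than the holding costs are stationary.*

*Proof.* Put $a_{n+1}=0$ and

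$$C=(n+2)A,\quad B=2C-2b,\quad F=2CA,\quad \bar f=(n+1)F,\quad K=2\bar f-b^2 .$$

Plant 1 has setup cost $\bar f$ and unit production cost $0$. Plant 2 has setup cost $0$ and unit production cost $C$. The fixed transfer costs are $F^{12}=F$ and $F^{21}=0$, and the unit transfer costs are zero. There are $n$ blocks of three periods, and block $j$ has the following data.

| Period $t$ | $h^1_t$ | $h^2_t$ | $d^1_t$ | $d^2_t$ |
|---|---|---|---|---|
| $3j-2$ | $0$ | $a_j$ | $0$ | $2a_j$ |
| $3j-1$ | $C$ | $0$ | $0$ | $0$ |
| $3j$ | $0$ | $C$ | $a_j-a_{j+1}$ | $0$ |

Add a further demand $4(n+1)A$ at node $(1,1)$ and a further demand $B$ at node $(1,3n)$. Production at plant 2 and transfers to plant 1 are always open, so every price is at most $C$.

Consider a plan of cost less than $2\bar f$. It produces at $(1,1)$, since otherwise the demand there costs $4(n+1)AC=2\bar f$. It cannot afford a second setup at plant 1, nor $n+1$ transfers from plant 1 to plant 2.

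We claim that, for each $j$, it opens the transfer from plant 1 to plant 2 in period $3j-2$ or $3j-1$. Suppose not, and take any open route to $(1,3n)$. If the route starts at plant 2, or is stored there at the end of period $3j-3$, its length is at least $C$. Otherwise it passes through $(1,3j-2)$, cannot leave plant 1 before period $3j$, and pays $h^1_{3j-1}=C$. So the plan costs at least $\bar f+CB$. Since $B\ge2(n+1)A$, this is at least $2\bar f$, a contradiction.

The plan therefore has exactly one such transfer in each block and no others. It is determined by the set $S$ of indices $j$ for which the transfer occurs in period $3j-2$.

Now take any $S\subseteq\{1,\dots,n\}$ and its plan, and put $\sigma_j=\sum_{i\in S,\,i\le j}a_i$. Since $\sigma_j\le A<C$, induction on $j$ gives

$$\lambda^1_{3j-2}=\sigma_{j-1},\qquad \lambda^2_{3j-2}=\begin{cases}\sigma_{j-1},&j\in S,\\ C,&j\notin S,\end{cases}\qquad \lambda^2_{3j-1}=\lambda^1_{3j}=\sigma_j .$$

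By (5), the plan costs

$$\bar f+nF+\sum_{j\in S}2a_j\sigma_{j-1}+2C(A-\sigma_n)+\sum_{j=1}^n(a_j-a_{j+1})\sigma_j+B\sigma_n .$$

The second sum telescopes to $\sum_{j\in S}a_j^2$, so the two sums add up to $\sigma_n^2$. Using $2CA=F$ and $B=2C-2b$, the cost equals

$$2\bar f+\sigma_n^2-2b\sigma_n=K+(\sigma_n-b)^2 .$$

Hence every plan costs at least $K$, and the plans of cost $K$ correspond to the subsets of sum $b$. The construction takes polynomial time. ∎

For the polyhedral consequence we use a theorem of Göös, Jain and Watson (2018): there is an infinite family of bounded-degree graphs on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.

**Corollary 3.** *Let $G$ be any fixed network with a directed cycle. The single-item problem on $G$ is NP-hard. For infinitely many $T$, there are demands for which $\operatorname{conv}X$ has extension complexity $2^{\Omega(T/\log T)}$.*

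*Proof.* Let $(1,2)$ be an arc of the cycle. Give plants 1 and 2 and this arc the data above. The rest of the cycle has zero costs and replaces the arc $(2,1)$. All remaining production, storage and transfer arcs get length $C$ and zero fixed cost. The prices at plants 1 and 2 are unchanged, so Theorem 2 carries over.

The points of $\operatorname{conv}X$ of cost $K$ form a face. Its projection on the variables $Y^{12}_{3j-2}$ is the convex hull of the incidence vectors of the subsets of sum $b$.

Take a graph from the family above and delete its isolated vertices. Let its edges be $e_1,e_2,\dots$. Create the number $4^l$ for each edge $e_l$ and the number $\sum_{l:\,v\in e_l}4^l$ for each vertex $v$, and put $b=\sum_l4^l$. No carries occur in base 4. A subset therefore has sum $b$ exactly when, for each edge, it contains exactly one of the three numbers belonging to that edge and its ends. Projecting on the vertex numbers gives the stable set polytope, and $T=O(\nu)$. ∎

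## 4 Strong NP-hardness on networks with large components

In this section we show that every large connected network is hard, whatever its shape and the directions of its arcs. We reduce from vertex cover in planar graphs, which is NP-hard (Garey & Johnson, 1979). Write $\tau(H)$ for the minimum size of a vertex cover of a graph $H$. All graphs in this section are simple and have no isolated vertices.

Given an ordering $e_1,\dots,e_T$ of the edges of $H$, let $\alpha_v$ and $\beta_v$ be the first and last indices of edges containing the vertex $v$. We say that $v$ is *alive* at $t$ if $\alpha_v\le t\le\beta_v$. A *schedule* of $H$ on $G$ consists of such an ordering, an orientation $e_t=(u_t,v_t)$ of each edge, and a map $\pi:V(H)\to P$, such that for every $t$:

- **(S1)** either $(\pi(u_t),\pi(v_t))\in E$, or $\pi(u_t)=\pi(v_t)$ and $\alpha_{u_t}<t=\beta_{u_t}$;
- **(S2)** no vertex other than $u_t$ and $v_t$ is both alive at $t$ and mapped to $\pi(u_t)$ or $\pi(v_t)$.

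**Lemma 4.** *From a schedule of $H$ on $G$ and $\theta\in\{0,1\}$, one can construct in polynomial time a single-item instance on $G$ with $h=0$, $F=0$ and all data $O(T^2)$, with the following properties.*

*(i) If $\theta=1$, the optimal value is $\binom T2+\tau(H)$.*

*(ii) If $\theta=0$, the optimal face of $\operatorname{conv}X$ projects onto the vertex cover polytope of $H$.*

*Proof.* Put $L_t=T-t$. For each $t$, place one unit of demand at $(\pi(v_t),t)$.

Assign to each vertex $v$ the production arc into $(\pi(v),\alpha_v)$. These arcs are distinct by (S1). The arc of $v$ has length $L_{\beta_v}$ and setup cost

$$\theta+\sum_{t:\,v_t=v}(\beta_v-t).$$

If $\pi(u_t)\ne\pi(v_t)$, the transfer from $\pi(u_t)$ to $\pi(v_t)$ in period $t$ has length $\beta_{u_t}-t$. Every other production or transfer arc has length $T$ and zero fixed cost.

Two routes to $(\pi(v_t),t)$ have length at most $L_t$. One starts with the arc of $v_t$, stays at that plant, and has length $L_t-(\beta_{v_t}-t)$. The other starts with the arc of $u_t$, is transferred in period $t$ if necessary, and has length $L_t$.

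We claim that there are no others. A route of length at most $L_t$ uses no arc of length $T$, so it starts with the arc of some vertex $z$.

- If it has no transfer, then $\pi(z)=\pi(v_t)$, $\alpha_z\le t$ and $L_{\beta_z}\le L_t$. So $z$ is alive at $t$, and $z\in\{u_t,v_t\}$ by (S2).
- Otherwise, let its first transfer be in period $t'\le t$. Then $\pi(z)=\pi(u_{t'})\neq\pi(v_{t'})$ and $\alpha_z\le t'$. If $z\ne u_{t'}$, then (S2) gives $\beta_z<t'$, so the length exceeds $L_t$. Thus $z=u_{t'}$, and the length is at least $L_{t'}$. This forces $t'=t$.

This proves the claim. Let $W$ be the set of vertices whose arcs are open. The price of the demand in period $t$ is $L_t-(\beta_{v_t}-t)$ if $v_t\in W$. It is $L_t$ if $u_t\in W$ and $v_t\notin W$, and at least $L_t+1$ if neither end is in $W$. The savings $\beta_{v_t}-t$ cancel against the setup costs. So the plan costs at least

$$\binom T2+\theta|W|+\#\{\text{edges not covered by }W\},$$

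with equality when $W$ is a vertex cover. Since $|W|$ plus the number of uncovered edges is at least $\tau(H)$, (i) follows. For $\theta=0$, a plan is optimal exactly when $W$ is a vertex cover, which gives (ii). ∎

An *even subdivision* of a graph replaces each edge by a path with an even number of new vertices.

**Lemma 5.** *Let $H_0$ be a planar graph with $\nu\ge3$ vertices, and let $G$ have a component with at least $2\nu^2$ plants. An even subdivision $H$ of $H_0$ and a schedule of $H$ on $G$ can be constructed in polynomial time.*

*Proof.* Take a spanning tree of the component, ignoring directions. We first find an ordering of the edges of $H_0$ and an injective map $\pi$ from $V(H_0)$ to the tree with the following property.

(∗) For each edge $uv$, the tree path from $\pi(u)$ to $\pi(v)$ has at least one interior plant, and no interior plant is the image of a vertex alive at the index of $uv$.

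If the tree has at least $\nu$ leaves, map the vertices to distinct leaves and use any ordering.

Otherwise the tree is covered by fewer than $\nu$ root-to-leaf paths, so it contains a path with $2\nu$ plants. We use a visibility representation of $H_0$, which every planar graph has and which can be computed in polynomial time (Rosenstiehl & Tarjan, 1986; Tamassia & Tollis, 1986). In it, vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its ends and meets no other vertex segment.

Order the edges by abscissa and the vertices by height, breaking ties arbitrarily. Map the $j$th vertex to the $(2j-1)$th plant of the path. If a vertex between $u$ and $v$ in the height order were alive at $uv$, its segment would meet the segment of $uv$. So (∗) holds.

Now replace each edge $uv$ by a path $u,z_1,\dots,z_{2g},v$. Map the new vertices, in order, to the interior plants of the tree path. If the number of interior plants is odd, map both $z_1$ and $z_2$ to the first one. List the edges of each new path consecutively from $u$ to $v$, and list the paths in the order chosen for the edges of $H_0$.

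Orient each edge along an arc of $G$, except that $z_1z_2$ is oriented from $z_1$ to $z_2$ when these vertices share a plant. Then (S1) holds. A new vertex is alive only at its own two edges, so it cannot violate (S2). An original vertex cannot violate (S2), by (∗) and the injectivity of $\pi$ on $V(H_0)$. ∎

We also need a result of Avis and Tiwary (2015): there is an infinite family of planar graphs on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\nu^{\Omega(1)}}$. Complementation gives the same bound for their vertex cover polytopes.

**Theorem 6.** *On every class of networks with unbounded components, the single-item problem is strongly NP-hard, even with $h=0$ and $F=0$, and has no compact formulations.*

*Proof.* Given a planar graph $H_0$, generate a large enough network of the class and apply Lemmas 5 and 4. All sizes and data are polynomial in $\nu$. Subdividing an edge twice raises the vertex cover number by one, so $\tau(H)$ determines $\tau(H_0)$. Lemma 4(i) thus gives strong NP-hardness.

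A vertex cover of $H$ contains at least $g$ of the $2g$ new vertices of each path. If it contains exactly $g$, it also contains an end of that path. Conversely, every cover of $H_0$ extends to a cover of $H$ with exactly $g$ new vertices on each path. So the vertex cover polytope of $H_0$ is a projection of a face of that of $H$. Lemma 4(ii) and the bound of Avis and Tiwary complete the proof. ∎

## 5 Algorithms and formulations for networks with bounded components

In this section we treat each component separately, so $k$ and $NI$ are constants. The states of our dynamic program are price vectors rather than inventory levels.

Let $\lambda_t$ be the vector of all prices in period $t$, with $\lambda_0=\infty$. Let $\operatorname{dist}^i_t(q,p)$ be the distance from $q$ to $p$ along the transfer arcs open in period $t$. Put $\bar c^{iq}_t=c^{iq}_t$ if $y^{iq}_t=1$, and $\bar c^{iq}_t=\infty$ otherwise. Then

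$$\lambda^{ip}_t=\min_{q\in P}\left\{\min\left(\lambda^{iq}_{t-1}+h^{iq}_{t-1},\ \bar c^{iq}_t\right)+\operatorname{dist}^i_t(q,p)\right\}. \tag{6}$$

We abbreviate (6) as $\lambda_t=\Phi_t(\lambda_{t-1},y_t,Y_t)$.

**Lemma 7.** *If each $\lambda_t$ takes at most $N\ge2$ values over all plans, the problem can be solved with $O(TN\log N)$ arithmetic operations and comparisons.*

*Proof.* Build a layered digraph forward from $\lambda_0$. For each vector in layer $t-1$ and each of the constantly many choices of $(y_t,Y_t)$, add an arc to the vector given by (6). Its cost is the contribution of period $t$ to (5). Merge equal vectors by sorting. Paths through all the layers correspond to plans of the same cost, so a shortest such path is optimal. ∎

We call the holding costs *ranked* if, for each item $i$, the plants have a linear order such that $h^{ip}_t\le h^{iq}_t$ for all $t$ whenever $p$ precedes $q$. Stationary holding costs are ranked, and they remain ranked under discounting.

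A directed walk in $G$ is *reduced* for a linear order if, between any two occurrences of a plant, it visits a plant that precedes that plant. Let $\ell(G)$ be the largest number of arcs in a walk that is reduced for some order.

In a reduced walk, the plant that comes first in the order, among those visited, occurs only once. It splits the walk into two reduced walks on fewer plants. By induction, a reduced walk has at most $2^k-1$ entries, so

$$\ell(G)\le2^k-2. \tag{7}$$

**Theorem 8.** *For fixed $k$ and $NI$, the problem is solvable in strongly polynomial time in each of the following cases, with the stated bound $N$ in Lemma 7.*

*(i) $G$ is acyclic: $N=(kT+1)^{k^2NI}$.*

*(ii) The holding costs are ranked: $N=(kT+1)^{(\ell(G)+1)k\,NI}$.*

*(iii) The holding costs and the unit transfer costs are stationary: $N=O(T^{k(k+1)NI})$.*

*(iv) The fixed transfer costs are zero: $N=(kT+1)^{k\,NI}$.*

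*Proof.* A route to a given node is determined by the list of the heads of its production and transfer arcs. Suppose that every finite price is attained by a route with at most $\ell$ transfers. Then each of the $k\,NI$ prices of a period takes at most $(kT+1)^{\ell+1}$ values, including $\infty$. In case (i) we can take $\ell=k-1$.

In case (ii), choose a shortest open route with as few transfers as possible. Suppose that it leaves plant $p$ and later returns without visiting a plant that precedes $p$. Replace this excursion by storage at $p$. Storage arcs are open, the holding cost does not increase in any period, and transfer costs are nonnegative. The new route is thus no longer and has fewer transfers, a contradiction. So the sequence of plants on the route is reduced, and we can take $\ell=\ell(G)$.

In case (iii), the length of such a route is determined by its production arc, the number of periods spent at each plant, and the number of uses of each arc of $G$. By (7), there are at most $kT\cdot T^k\cdot2^{k^3}$ possibilities.

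In case (iv), consider only plans with $Y=1$. A finite price is then determined by the production arc of a shortest route.

In all cases, the numbers computed have polynomial size. ∎

Case (iii) extends polynomial solvability under stationary costs from two plants to any fixed number. The next result uses the standard technique of rounding the states of a dynamic program (Woeginger, 2000).

**Theorem 9.** *For fixed $k$ and $NI$ and arbitrary costs, the problem has a pseudo-polynomial algorithm and an FPTAS.*

*Proof.* Let $U$ be the largest unit cost. Finite prices are integers between $0$ and $kTU$. Lemma 7 therefore applies with $N=(kTU+2)^{k\,NI}$.

Given $0<\varepsilon\le1$, round each finite coordinate up after each application of $\Phi_t$, keeping $\lceil\log_2(2T/\varepsilon)\rceil+1$ significant binary digits. This multiplies it by at most $1+\varepsilon/(2T)$. The map $\Phi_t$ is monotone in $\lambda$ and satisfies $\Phi_t(\gamma\lambda,\cdot)\le\gamma\,\Phi_t(\lambda,\cdot)$ for $\gamma\ge1$. Hence, for every plan, the rounded prices satisfy

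$$\lambda_t\le\hat\lambda_t\le\left(1+\frac{\varepsilon}{2T}\right)^t\lambda_t\le(1+\varepsilon)\lambda_t .$$

Each rounded price takes $O\big((T/\varepsilon)\log(kTU+2)\big)$ values. The algorithm of Lemma 7, run on rounded prices, thus returns a plan within a factor $1+\varepsilon$ of the optimum in time polynomial in the input size and $1/\varepsilon$. ∎

To obtain a formulation we replace prices by routes, which do not depend on the costs. We then use the path polytope of the dynamic program, as in Martin, Rardin and Campbell (1990).

**Theorem 10.** *For fixed $k$ and $NI$ and acyclic $G$, the polytope $\operatorname{conv}X$ has extension complexity $T^{O(k^2NI)}$.*

*Proof.* A *state* of period $t$ assigns to each pair $(i,p)$ either nothing or a route ending at $(p,t)$. A route is mandatory when $d^{ip}_t>0$. As in Theorem 8(i), there are at most $(kT+1)^{k^2NI}$ states per period. Period $0$ has one empty state.

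Join a state of period $t-1$ to a state of period $t$ by an arc labelled $(y_t,Y_t)$ when every route of the new state satisfies two conditions:

- its production and transfer arcs in period $t$ are opened by the label;
- it starts in period $t$, or extends a route of the same item in the old state.

Attach to this arc the vector consisting of $(y_t,Y_t)$ and the flows that send each $d^{ip}_t$ along the route of $(i,p)$. By induction, all routes on a path from layer $0$ to layer $T$ are open. The vectors on such a path therefore sum to a point of $X$.

Conversely, consider an extreme point of $\operatorname{conv}X$. The time-expanded network is acyclic, so the bound $M$ on open arcs is redundant. Each item's flow is thus an extreme uncapacitated single-source flow in the open network. Its support is an arborescence rooted at $o$ (Zangwill, 1968). Assign to every node of this arborescence its path from $o$. This defines a path through the states whose vectors sum to the given point.

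So $\operatorname{conv}X$ is a linear image of the path polytope of a layered digraph with $T^{O(k^2NI)}$ arcs. That polytope is described by flow conservation and nonnegativity. ∎

For several components, $\operatorname{conv}X$ is the product of their polytopes. This completes the proof of Theorem 1.

## 6 The exponent for stationary holding costs

For one item, Theorem 8(ii) gives a running time $T^{O(k\ell(G))}$, and $\ell(G)$ can be exponential in $k$. In this section we show that the dependence on $\ell(G)$ is necessary on every network.

ETH implies that, for some $\delta_0>0$, subset sum with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta_0\nu})$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the standard reduction from 3-SAT.

We pass through the *$n$-sum problem*. Its input consists of $n$ lists $a_{j,1}\ge\dots\ge a_{j,m}\ge0$ and a target $b$. It asks whether one can pick one entry from each list with sum $b$. We may assume that $1\le b\le A$, where $A=\sum_ja_{j,1}$.

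**Theorem 11.** *Under ETH there is $\delta>0$ with the following property. On every fixed network $G$ with $\ell(G)\ge1/\delta$, the single-item problem with stationary holding costs cannot be solved in time $O(D^{\delta\ell(G)})$ on inputs of $D$ bits.*

*Proof.* Let $p_0,\dots,p_n$ be a reduced walk with $n=\ell(G)$. Given an $n$-sum instance, we force one lot to follow this walk. The timing of its $j$th transfer will select an entry of list $j$.

*Construction.* There are $n$ blocks of $m$ periods, so $T=nm$. Write $[j,v]$ for period $(j-1)m+v$. Put $a_{j,m+1}=0$ and

$$B=2(n+1)A,\quad C=2B+2b,\quad F=2CA,\quad \Lambda=T+C .$$

Let $g_p=\Lambda^{\rho(p)}$, where $\rho(p)$ is the number of plants after $p$ in the order. Thus $g_q\ge\Lambda g_p$ whenever $q$ precedes $p$. With $\Gamma=\max_pg_p$, the holding costs are $h^p=\Gamma-g_p$.

In block $j$, call the nodes at $p_{j-1}$ *tail nodes* and the nodes at $p_j$ *head nodes*. Both kinds are called *active*. Put $\mu_j=-\sum_{i=1}^{j-1}g_{p_i}$. For $t=[j,v]$, define the nonnegative potentials

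$$\varphi(p_{j-1},t)=\Gamma(t-1)+\mu_j-(v-1)g_{p_{j-1}},$$

$$\varphi(p_j,t)=\Gamma(t-1)+\mu_j+(m-v)g_{p_j},$$

and put $\varphi(o)=0$. The following production and transfer arcs are available.

- Production at $(p_0,1)$ is free.
- Production at a head node has zero setup cost. Its unit cost is $C$ plus the potential of that node.
- The transfer from $p_{j-1}$ to $p_j$ in period $[j,v]$ has fixed cost $F+A^2-a_{j,v}^2$ and unit cost $(v-1)g_{p_{j-1}}+(m-v)g_{p_j}+2a_{j,v}$.

The head node in period $[j,v]$ has demand $a_{j,v}-a_{j,v+1}$, and the last head node has a further demand $B$. Let $Z$ be the sum, over the head nodes, of demand times potential. Put

$$K=Z+n(F+A^2)+CA-b^2 .$$

All other production and transfer arcs get fixed cost $K+1$ and can be ignored.

*Adjusted lengths.* The *adjusted length* of a path is its length, plus the potential of its start, minus the potential of its end. Define adjusted prices in the same way. The cost of a plan is then $Z$, plus its fixed costs, plus the demands weighted by their adjusted prices.

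Cut a route to an active node at all of its active nodes. The pieces have the following adjusted lengths.

- Production has adjusted length $0$ at $(p_0,1)$ and $C$ at a head node.
- The transfer in period $[j,v]$ has adjusted length $2a_{j,v}$.
- Storage between active nodes of one block has adjusted length $0$. So does storage from the last head node of block $j$ to the first tail node of block $j+1$.

The only other possible piece is storage at $p=p_{j-1}$ from the last tail node of block $j$ to the first head node of the next block $j'>j$ with $p_{j'}=p$. Its adjusted length is

$$\sum_{i=j}^{j'-1}g_{p_i}-\big((j'-j+1)m-1\big)g_p\ \ge\ (\Lambda-T)g_p\ \ge\ C .$$

The first inequality holds because the walk is reduced, so one of $p_j,\dots,p_{j'-1}$ precedes $p$.

All pieces therefore have nonnegative adjusted length. A route to a head node with adjusted length less than $C$ starts at $(p_0,1)$ and makes exactly one transfer in each block up to its end. Every head node has adjusted price at most $C$.

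*Correctness.* Since $nA^2+CA\le F$, we have $K<Z+(n+1)F$. Each transfer has fixed cost at least $F$, so a plan of cost at most $K$ opens at most $n$ transfers. If some block has none, the last head node has adjusted price $C$. The plan then costs at least $Z+CB=Z+(n+1)F>K$. So only plans with exactly one transfer in each block matter.

Let the transfer of block $j$ be in period $[j,v_j]$. Put $a_j=a_{j,v_j}$ and $\sigma_j=a_1+\dots+a_j$. Since $2A<C$, the head node in period $[j,v]$ has adjusted price $2\sigma_j$ if $v\ge v_j$, and $C$ otherwise. The plan costs

$$Z+\sum_{j=1}^n\Big(F+A^2-a_j^2+2a_j\sigma_j+C(a_{j,1}-a_j)\Big)+2B\sigma_n .$$

We have $2a_j\sigma_j-a_j^2=\sigma_j^2-\sigma_{j-1}^2$ and $C-2B=2b$. So this cost equals $K+(\sigma_n-b)^2$. The optimum is thus at most $K$ exactly when the $n$-sum instance has a solution.

*Running time.* Following the usual splitting argument (see Pătraşcu & Williams, 2010), divide a subset sum instance with $\nu$ numbers into $n$ groups of equal size, padding with zeros. List all subset sums of each group, so that $m=2^{\lceil\nu/n\rceil}$. For fixed $G$, the instance above has size $m\,\nu^{O(1)}$ and can be built within that time.

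Take $\delta=\delta_0/2$. If $n\ge1/\delta$, an algorithm running in time $O(D^{\delta n})$ would solve subset sum in time $2^{\delta\nu}\nu^{O(1)}$, contradicting ETH. ∎

**Corollary 12.** *Consider one item, $k$ plants, the complete transfer network and stationary holding costs. The problem is solvable in strongly polynomial time with exponent $O(k2^k)$. Under ETH, every algorithm has exponent $\Omega(2^k)$. The same holds on a star with transfers in both directions.*

*Proof.* Order the plants as $1,\dots,k$, with $k$ the centre of the star. Consider the Zimin words defined by $W_k=(k)$ and $W_j=W_{j+1}\,j\,W_{j+1}$. The word $W_1$ alternates between the centre and the leaves and has $2^k-1$ entries. Any two occurrences of a plant in it are separated by a smaller plant, so it is a reduced walk. Thus (7) holds with equality on both networks. Apply Theorems 8(ii) and 11. ∎

## 7 Concluding remarks

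For a fixed number of items, we have determined the transfer networks on which uncapacitated multi-plant lot-sizing is polynomial, weakly NP-hard or strongly NP-hard, and those on which it has compact formulations. With an unbounded number of items, the reduction of Cunha et al. (2020) from joint replenishment needs only one transfer arc. Since a network without arcs gives independent Wagner–Whitin problems, that case is classified as well.

On a fixed network with a fixed number of items, hardness needs three features together: a directed cycle, fixed transfer costs, and holding costs whose ranking changes over time. Removing any one of them gives a polynomial problem, while two plants and one item suffice when all three are present.

Two quantitative questions remain open. One is whether the exponent $O(k^2)$ for acyclic networks can be reduced to $O(k)$. The other is whether the factor $k$ between the bounds of Corollary 12 can be removed.
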